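# Maneuvering formations without rigidity: the exact graph condition for planar rotations and spatial screw motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motion parameters make a distance-controlled formation travel without distortion, and their general stability theory assumes that the formation is rigid. We show that rigidity is unnecessary once the two agents of an edge may use their own real gains. Prescribe any rotation in the plane, or any screw motion in space with nonzero angular and axial speeds. We prove that a generic shape performing this motion can be made locally exponentially stable if and only if the graph is connected and every agent has at least two neighbors in the plane, or three in space. The convergence rate can be chosen freely. Each term of the controller remains a static function of one relative position, and no communication or common frame is used. In particular, every ring in the plane and every connected cubic graph in space suffices, so the required number of links falls from $2n-3$ to $n$ and from $3n-6$ to $\lceil 3n/2\rceil$. We also show that the characterization fails at rest and for pure translations in space.

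**Index Terms.** Formation control, motion control, flexible formations, pole placement.

## I. Introduction

A team of robots that regulates inter-agent distances can work with on-board sensors and unrelated coordinate frames. The accepted price is rigidity: the regulated distances must determine the shape, at least locally [2], [3]. For $n$ agents this takes $2n-3$ links in the plane and $3n-6$ in space, and the links must be suitably distributed.

When two neighbors disagree about their distance, a rigid formation typically starts to circle in the plane or to follow a helix in space [4]–[6]. Garcia de Marina, Jayawardhana and Cao [1] turned this effect into a design tool. They attached two motion parameters to each edge and proved that an infinitesimally and minimally rigid formation can perform a prescribed rigid motion, without distortion, under a sufficiently large gain.

Their construction suggests a further possibility. The velocity produced by the motion parameters depends on the directions of the edges. A deformation that preserves all the edge lengths therefore changes the agents' velocities, and may produce distance errors a moment later. The motion itself could thus do the work of the missing edges. This paper asks on which graphs that is possible.

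The closest earlier results concern particular flexible formations. In [7], designed biases make a three-agent chain collinear, and other angles are obtained by inserting a rotation matrix. Related terms produce polygons in [8]. In [9] it is shown that mismatches can remove the flexibility of a formation, and a square is stabilized with four edges by using rotated relative positions. Stability is checked there from the eigenvalues of the example, and systematic design is left as an open problem. The recent general theory of non-reciprocal distance control in [10] assumes rigidity. Other approaches change the task or the feedback: they restrict the target to be symmetric [11], regulate inner products of edges [12], or fix the shape only up to an affine map [13].

We give the exact answer, in dimension $m\in\{2,3\}$, for every rotation in the plane and every screw motion in space with nonzero angular and axial speeds. A generic shape can be locally exponentially stabilized in such a motion precisely when the graph is connected and has minimum degree at least $m$ (Theorem 5.2). These two conditions are necessary for elementary reasons, so the content of the theorem is that nothing else is needed. The graph may have cut vertices, bridges, and a number of internal degrees of freedom proportional to $n$. The controller is that of [1], except that the common gain is replaced by one real gain for each end of each edge. These gains may be large and of either sign. As in [1], the design is centralized and the implementation is distributed.

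The proof has two parts. First, gains nearly proportional to the motion parameters make the network distribute one distance error to all the agents. Static pairwise feedback then acts as an arbitrary output injection, and stabilization reduces to an observability condition. This step is an instance of perturbing a degenerate compensator, an idea from generic pole placement [14]–[16]. It also uses the Fisher–Fuller theorem [17], which was applied to formations in [18]. The generic pole placement theorems do not apply to our highly structured system, so the second and longer part proves the observability condition on a spanning subgraph of every admissible graph. We do this by adding agents one at a time, each in pursuit of an earlier one.

Section II fixes the notation and Section III presents the control law. The motion parameters are constructed in Section IV. Section V designs the gains and proves the main theorem, and Section VI discusses its consequences and limits.

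## II. Preliminaries

Throughout, $m\in\{2,3\}$. We write $x\cdot y=x^Ty$, without conjugation, also for complex vectors. The all-one vector is $\mathbf 1$. A property holds *generically* if it holds outside the zero set of a nonzero polynomial.

### A. Formations and graphs

The $n$ agents are the vertices of a simple undirected graph $\mathbb G=(\mathcal V,\mathcal E)$, and $\mathcal N_i$ is the set of neighbors of $i$. Their positions $p_i\in\mathbb R^m$ are stacked in $p$, and $z_{ij}=p_j-p_i$. The configuration is in *general position* if any $m+1$ of its points are affinely independent.

**Lemma 2.1.** A connected graph of minimum degree at least $m$ has a connected spanning subgraph $\mathbb H$ of minimum degree at least $m$ whose vertices can be numbered $0,\dots,n-1$ so that, in $\mathbb H$:

1. vertex $0$ is adjacent to $1,\dots,m$;
2. every vertex $j>m$ has between $1$ and $m$ earlier neighbors.

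*Proof.* Take $\mathbb H$ edge-minimal among the connected spanning subgraphs of minimum degree at least $m$. Call a vertex *light* if its degree is $m$ and *heavy* otherwise. By minimality, an edge between two heavy vertices is a bridge. Since $\mathbb H$ contains a cycle, it has a light vertex. Call it $0$ and list its neighbors next. Then repeatedly list a vertex adjacent to a listed one, choosing a heavy vertex whenever possible.

Only the upper bound for a heavy $j>m$ needs proof. If $j$ has an earlier heavy neighbor, their edge is a bridge. The earlier vertices induce a connected graph, so $j$ has no other earlier neighbor. Suppose instead that all its earlier neighbors are light, and let $i$ be the last one. If $i\le m$, there are at most $m$ of them, because $0$ is not among them. If $i>m$, then $j$ was unavailable when $i$ was chosen, so $i$ is the only one. ∎

### B. Rigid motions and maneuvers

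A *twist* is a vector field $\xi(x)=Wx+v$ with $W^T=-W$. Its flow $e^{t\xi}$ consists of rigid displacements, which act on all agents simultaneously. In the plane $W^2=-\omega^2I$, where $\omega$ is the angular speed. In space $Wx=\omega\,\nu\times x$ for a unit vector $\nu$, and the axial speed $h=\nu\cdot\xi(x)$ does not depend on $x$.

We call $\xi$ a *turning twist* if $\omega\ne0$ and, when $m=3$, also $h\neq0$. Any two turning twists in $\mathbb R^m$ are related by a similarity, possibly including a reflection, and a rescaling of time.

A vector $V$ is *cyclic* if $V,WV,\dots,W^{m-1}V$ is a basis. This means $WV\neq0$ and, when $m=3$, also $\nu\cdot V\neq0$. Hence a twist that takes a cyclic value is turning.

A *maneuver* is a pair $(p^*,\xi)$. It is *locally exponentially stable with rate $\alpha>0$* if $e^{t\xi}p^*$ solves the closed-loop system and there is a constant $C$ such that every solution starting near $p^*$ satisfies
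$$\|p(t)-g\,e^{t\xi}p^*\|\le Ce^{-\alpha t}\|p(0)-p^*\|,\qquad t\geq0,$$
for some $g\in SE(m)$ depending on the solution. Thus the whole shape converges, including the distances between non-neighbors.

## III. Pairwise formation-motion control

A *pairwise law* has the form
$$\dot p_i=\sum_{j\in\mathcal N_i}f_{ij}(\|z_{ij}\|)\,z_{ij},\tag{1}$$
with continuously differentiable scalar functions $f_{ij}$, where $f_{ij}$ and $f_{ji}$ may differ. Each agent can evaluate (1) in its own frame. For stabilization we only need
$$\dot p_i=\sum_{j\in\mathcal N_i}\Big(\mu_{ij}+\frac{c_{ij}}2\big(\|z_{ij}\|^2-d_{ij}^2\big)\Big)z_{ij},\tag{2}$$
where $d_{ij}=\|p_j^*-p_i^*\|$. The $\mu_{ij}$ are the motion parameters. Taking all $c_{ij}$ equal and positive gives the law of [1]. Any law (1) agrees to first order at the target with (2), for $\mu_{ij}=f_{ij}(d_{ij})$ and $c_{ij}=f_{ij}'(d_{ij})/d_{ij}$.

A *design* on a graph is a real triple $D=(p,\xi,\mu)$, with $p$ not collinear, such that
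$$V_i:=\xi(p_i)=\sum_{j\in\mathcal N_i}\mu_{ij}z_{ij}\qquad\text{for all }i.\tag{3}$$
Equation (3) says that $e^{t\xi}p$ solves (2) with target $p^*=p$. For $x\in\mathbb R^{mn}$ and $u\in\mathbb R^{\mathcal E}$, where $u_{ij}=u_{ji}$, define
$$
\begin{aligned}
(Ax)_i&=\sum_j\mu_{ij}(x_j-x_i)-Wx_i, &\quad (Rx)_{ij}&=z_{ij}\cdot(x_j-x_i),\\
(Bu)_i&=\sum_j\mu_{ij}u_{ij}z_{ij}, & (Ku)_i&=\sum_jc_{ij}u_{ij}z_{ij}.
\end{aligned}
$$
Here $R$ is the rigidity matrix.

Let $\mathcal T=\{\zeta(p):\zeta\text{ a twist}\}$ be the space of rigid velocity fields. Since $p$ is not collinear, $\zeta(p)$ determines $\zeta$. We have $R\mathcal T=0$. Also $A\mathcal T\subseteq\mathcal T$, because $x_i=Up_i+b$ with $U$ skew-symmetric gives $(Ax)_i=(UW-WU)p_i+Uv-Wb$. We may therefore regard all four operators as acting on, or into, the space of shape perturbations
$$X=\mathbb R^{mn}/\mathcal T.$$
By (3), $B\mathbf 1=\xi(p)$, so
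$$B\mathbf 1=0\quad\text{in }X.\tag{4}$$

**Lemma 3.1.** Let $(p^*,\xi,\mu)$ be a design and let $J=A+KR$ on $X$. If all eigenvalues of $J$ have real part less than $-\alpha<0$, the maneuver is locally exponentially stable with rate $\alpha$. If $J$ is singular, it is not locally exponentially stable with any rate.

*Proof.* Write the closed loop as $\dot p=f(p)$. Near the $SE(m)$-orbit of $p^*$, put $p=gq$ with $q\in p^*+\mathcal T^\perp$. Equivariance gives $\dot q=f(q)-\zeta(q)$, where $\zeta=g^{-1}\dot g$. The condition $\dot q\in\mathcal T^\perp$ determines $\zeta$ as a $C^1$ function of $q$, equal to $\xi$ at $p^*$. So $q$ obeys an autonomous equation with equilibrium $p^*$, and its linearization is $J$. Exponential stability of the maneuver implies that of this equilibrium, which proves the second claim.

Under the first hypothesis, $q-p^*$ and $\zeta-\xi$ decay at a rate $\alpha'>\alpha$. In homogeneous coordinates, $k=ge^{-t\xi}$ satisfies $\dot k=k\,e^{t\xi}(\zeta-\xi)e^{-t\xi}$. Only the rotational part of $k$ enters this product, and $\|e^{\pm t\xi}\|=O(1+t)$. Hence $k$ has a limit $k_\infty$, and $p(t)-k_\infty e^{t\xi}p^*$ is bounded by a polynomial in $t$ times $e^{-\alpha't}\|p(0)-p^*\|$. ∎

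## IV. Design of the motion parameters

All graphs on which we construct designs satisfy $|\mathcal E|\le\dim X$. Each has a distinguished edge $e_0$, and $F$ denotes the set of the other edges. We write $R_0$ for the row of $R$ belonging to $e_0$, and $R_F$, $B_F$ for the rows and columns belonging to $F$.

### A. Rank conditions

The stability analysis needs two properties of a design.

**(C1)** For some ordering of $F$, all leading principal minors of $R_FB_F$ are nonzero.

**(C2)** For every $s\in\mathbb C$, all complex solutions $(x,u)$ of $Rx=0$ and $(sI-A)x=Bu$ in $X$ have $x=0$.

Under (C1) we have $X=\operatorname{im}B_F\oplus Y$ with $Y=\ker R_F\neq0$, and $\operatorname{im}B=\operatorname{im}B_F$ by (4). Define
$$\Pi=I-B_F(R_FB_F)^{-1}R_F,\qquad \bar A=\Pi A|_Y.$$
The map $\Pi$ projects onto $Y$ along $\operatorname{im}B$. By the eigenvector test, (C2) is equivalent to observability of $(\bar A,R_0)$. Equivalently, the matrix stacking $R_F$ and the rows $R_0(\Pi A)^l$, $0\le l<\dim X$, is injective on $X$. Consequently, *if $A,B,R$ depend rationally on parameters and satisfy (4), then (C1) and (C2) hold generically as soon as they hold at one parameter value.*

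It therefore suffices to construct one design on each graph. To do so by induction we use the polynomial vector $\lambda(s)=(\lambda_i(s))_i$ defined by
$$\lambda(s)^T=R_0\operatorname{adj}(sI-\bar A)\,\Pi,$$
regarded as a functional on $\mathbb C^{mn}$. It is continuous in the design wherever (C1) holds, and it satisfies
$$\lambda(s)^T\mathcal T=0,\qquad\lambda(s)^TB=0,\qquad\lambda(s)^T(sI-A)\ker R=0.\tag{5}$$
If $s$ is not an eigenvalue of $\bar A$, every solution of (5) is a multiple of $\lambda(s)$. Indeed, such a solution is $\psi\Pi$ for a functional $\psi$ on $Y$, and $\psi(sI-\bar A)$ must be a multiple of $R_0$.

Under (C2), $\lambda$ has degree $\dim Y-1$. Its leading coefficient $\lambda^\infty=(R_0\Pi)^T$ equals $R^Ty$, where $y$ is the unique vector with $y_{e_0}=1$ and $y^TRB=0$. On each edge, the middle equation of (5) reads
$$\mu_{ij}\,\lambda_i\cdot z_{ij}=\mu_{ji}\,\lambda_j\cdot z_{ij}.\tag{6}$$

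An agent whose only neighbor is $b$, with motion parameter $\rho\neq0$, satisfies (3) exactly when it is located at
$$q_b(\rho)=p_b-(\rho I+W)^{-1}V_b.\tag{7}$$
Suppose that $V_b$ is cyclic. Expanding (7) in powers of $1/\rho$ shows that this curve lies in no affine hyperplane, so it meets each hyperplane finitely often. Moreover, $\xi(q_b(\rho))=\rho(\rho I+W)^{-1}V_b$ is again cyclic.

We call a design on a graph with numbered vertices *good* if it satisfies (C1), (C2) and the following conditions, which serve the induction.

**(C3)** The configuration is in general position and every $V_i$ is cyclic.

**(C4)** The map $(p,\xi,\mu)\mapsto\big(\xi(p_i)-\sum_j\mu_{ij}z_{ij}\big)_i$ has surjective derivative at the design.

**(C5)** If $m=2$, then $\lambda_a(s)\cdot W(sI+W)^2V_a\not\equiv0$ for every $a$. If $m=3$, then $\lambda_a\not\equiv0$ for every $a$, and $\lambda_a(s)\cdot\big(q_b(-s)-p_a\big)\not\equiv0$ for all vertices $a<b$.

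### B. Attaching an agent

Let $D$ be a design. Add a vertex $j$ with $1\le|\mathcal N_j|\le m$, a position $p_j$, and nonzero parameters $\mu_{ji}$ satisfying (3) at $j$. Put $\rho=\sum_i\mu_{ji}$. Setting the reverse parameters $\mu_{ij}$ to zero gives a design $D^0$ on the larger graph.

A *mode* of the new agent is a complex solution $(s,x,u)$, with $0\ne x\in\mathbb C^m$, of
$$x\cdot z_{ji}=0\quad(i\in\mathcal N_j),\qquad\big((s+\rho)I+W\big)x=\sum_{i\in\mathcal N_j}u_i\mu_{ji}z_{ji}.\tag{8}$$
Modes violate (C2) for $D^0$, since no other agent reacts to $j$. One small reverse parameter can repair this.

**Lemma 4.1.** Let $D$ satisfy (C1), (C2) and (C4). Suppose that the vectors $z_{ji}$ are linearly independent and, together with the range of $\rho I+W$, span $\mathbb R^m$. Fix $a\in\mathcal N_j$ and suppose that every mode satisfies
$$\lambda_a(s)\cdot w\ne0,\qquad w:=x+u_az_{aj}.\tag{9}$$
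Then $D^0$ belongs to a continuous family of designs $D^\epsilon$, with $\mu_{aj}=\epsilon$ and all other reverse parameters zero, that satisfy (C1), (C2) and (C4) for small $\epsilon\neq0$. Moreover,
$$\lambda^\epsilon(s)\to\phi(s)\,\big(\lambda(s),0\big)\quad\text{as }\epsilon\to0,\tag{10}$$
for a nonzero rational function $\phi$.

*Proof.* At $D^0$, the derivative in (C4) with respect to all variables except the reverse parameters is block triangular. The old block is surjective by (C4). The new block, taken with respect to $p_j$ and the $\mu_{ji}$, is surjective by the spanning hypothesis. The implicit function theorem gives $D^\epsilon$, and (C4) persists.

List the new edges last. At $D^0$ their columns of $B$ are supported at $j$, so $R_FB_F$ is block triangular. Its new diagonal block is $(-z_{ji}\cdot z_{jl}\,\mu_{jl})_{i,l}$, whose leading minors are nonzero. Thus (C1) holds at and near $D^0$. The vector $(\lambda(s),0)$ solves (5) for $D^0$, so uniqueness and continuity give (10).

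Suppose that (C2) fails along a sequence of nonzero $\epsilon\to0$. We obtain numbers $s_\epsilon$, non-rigid fields $x$, vectors $u$ and complex twists $\zeta$ such that, for $D^\epsilon$,
$$Rx=0,\qquad(s_\epsilon I-A)x-Bu-\zeta(p)=0.$$
Each $s_\epsilon$ is an eigenvalue of $\bar A^\epsilon$, so we may assume that $s_\epsilon\to s$. Subtract a rigid field from $x$ and a multiple of $\mathbf 1$ from $u$, adjusting $\zeta$ accordingly. We can thereby arrange that $u_{e_0}=0$ and that the old part of $x$ is orthogonal to the space $\mathcal T$ of $D$. Let $r$ collect $\zeta$ and the old parts of $x$ and $u$. Let $r'$ collect the new parts, and normalize $\|(r,r')\|=1$.

The equations of the old vertices and edges take the form
$$M_\epsilon(s_\epsilon)\,r=\epsilon\,\iota_a\big(x_j-x_a+u_{aj}z_{aj}\big),\tag{11}$$
where $\iota_a$ inserts a vector in the equation of vertex $a$. The operators on the left converge to
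$$M(s):(x,u,\zeta)\mapsto\big((sI-A)x-Bu-\zeta(p),\,Rx\big),$$
formed with $D$. This operator is injective on normalized triples. For an element of its kernel, (C2) gives $x=0$, then (C1) gives $u=0$, and finally $\zeta=0$.

Hence $r=O(\epsilon)$. Along a subsequence, both $r/\epsilon$ and $r'$ converge. The limit of $r'$ has norm one and solves (8). Its $x$-part is nonzero because the vectors $\mu_{ji}z_{ji}$ are independent, so it is a mode. Dividing (11) by $\epsilon$ and passing to the limit gives $M(s)\tilde r=\iota_aw$ for some $\tilde r$. By (5), $\lambda_a(s)\cdot w=0$, contradicting (9). ∎

When the $z_{ji}$ are independent, two cases of (8) are immediate. If $|\mathcal N_j|=m$, there are no modes. If $m=3$ and $\mathcal N_j=\{a,b\}$, the vector triple product shows that the only mode, up to scale, has
$$s=-\rho,\qquad x=z_{ja}\times z_{jb},\qquad u_a=\frac{\omega\,\nu\cdot z_{jb}}{\mu_{ja}}.\tag{12}$$

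### C. The first $m+1$ agents

**Lemma 4.2.** Every graph on $\{0,\dots,m\}$ in which $0$ is adjacent to all other vertices has a good design, after renumbering $1,\dots,m$ if necessary.

*Proof.* Write $z_j=z_{0j}$. In the first three cases below we establish (C1)–(C4) and
$$\lambda_a^\infty\ne0\ \text{ for all }a,\qquad\lambda_a^\infty\cdot z_{ab}\ne0\ \text{ for all }a<b.\tag{13}$$
For $m=3$, (13) gives (C5) by letting $s\to\infty$. For $m=2$, failure of (C5) would make $\lambda_a$ a polynomial multiple of
$$(sI+W)^2V_a=(s^2-\omega^2)V_a+2sWV_a,$$
since the two coefficients are coprime. This is impossible, because for three agents $\lambda_a$ has degree at most one, and it is nonzero by (13).

*Coordinates for stars.* Given $\rho,\gamma\in\mathbb R^m$, set
$$G_{jk}=\frac{\gamma_j+\gamma_k}{\rho_j+\rho_k},\qquad\beta=-G^{-1}\gamma.$$
The matrix $G$ is positive definite on a nonempty open set of parameters. For example, $\gamma=\mathbf 1$ and distinct positive $\rho_j$ give a Cauchy matrix. On this set choose vectors $z_j$ with Gram matrix $G$, and put $\mu_{j0}=\rho_j$ and $\mu_{0j}=\beta_j$. The resulting velocities satisfy $V_j=-\rho_jz_j$ and $V_0\cdot z_j=-\gamma_j$. Hence
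$$(V_j-V_0)\cdot z_k+(V_k-V_0)\cdot z_j=0,$$
so they come from a twist and we have a design.

The vectors $z_j=-(\rho_jI+W)^{-1}V_0$ form a basis, so $V_0$ is cyclic and (C3) follows. For (C4), vary $p_j$ in the equation of leaf $j$, and vary $\beta$ in the equation of vertex $0$.

Take $e_0=\{0,1\}$ and use on $X$ the coordinates
$$S_{jk}=z_j\cdot(x_k-x_0)+z_k\cdot(x_j-x_0).$$
Then $(Rx)_{0j}=S_{jj}/2$. Using $Wz_k=-\rho_kz_k-\sum_l\beta_lz_l$, we find that $Ax+Bu$ has coordinates
$$-(\rho_j+\rho_k)S_{jk}-(\rho_ju_j+\rho_ku_k)G_{jk}+\tau_j+\tau_k,\qquad \tau_j=-\sum_l\beta_l(S_{jl}+G_{jl}u_l).$$
Thus $A,B,R$ are rational in $(\rho,\gamma)$, and
$$(RBu)_{0j}=\sum_l\beta_lG_{jl}(u_j-u_l).\tag{14}$$
It follows that $\beta^TRB=0$. When (C1) holds and $\beta_1\ne0$, the vector $\lambda^\infty$ is therefore proportional to $(-V_0,\beta_1z_1,\dots,\beta_mz_m)$. So (13) holds if
$$\beta_j\ne0,\qquad\gamma_j\ne0,\qquad G_{jk}\ne G_{jj}\quad(j<k).\tag{15}$$
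In the equations of (C2) we have $S_{jj}=0$, and the diagonal equations give $\tau_j=\gamma_ju_j$. These equations thus become
$$(s+\rho_j+\rho_k)S_{jk}=(\gamma_j-\rho_jG_{jk})(u_j-u_k),\qquad j<k,\tag{16}$$
$$\sum_{l\ne j}\beta_l\big(S_{jl}+G_{jl}(u_l-u_j)\big)=0\qquad\text{for all }j.\tag{17}$$

*Case 1: the planar star.* Take $\rho=(1,2)$ and $\gamma=(1,1)$. Then $G_{11}=1$, $G_{12}=2/3$, $G_{22}=1/2$ and $\beta=(3,-6)$. By (14), $R_FB_F=\beta_1G_{12}\neq0$. The two equations (17) force $S_{12}=0$, and (15) holds.

*Case 2: the spatial star.* Each inequality in (15) holds generically, as the next example shows for $\beta$. It suffices to verify (C1) and (C2) at one parameter value, where $G$ need not be positive definite. Take $\rho=(1,2,3)$ and $\gamma=(0,1,-1)$. Then
$$G=\begin{bmatrix}0&1/3&-1/4\\1/3&1/2&0\\-1/4&0&-1/3\end{bmatrix},\qquad\det G=\frac1{27}-\frac1{32},\qquad\beta=\frac65(2,-3,-4).$$
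By (14), $R_FB_F=\beta_1\operatorname{diag}(1/3,-1/4)$, so (C1) holds. Put $S_{12}=-P/3$, $S_{13}=Q/4$ and $S_{23}=T$. Equations (17) are
$$P+(u_1-u_2)=Q+(u_1-u_3),\qquad u_1-u_2=P+6T,\qquad u_1-u_3=Q-6T.$$
They give $Q=P+6T$, $u_1-u_2=Q$ and $u_1-u_3=P$. Equations (16) become
$$(s+3)P=Q,\qquad(s+4)Q=P,\qquad(s+11)T=0.$$
If $T=0$, then $P=Q$, and the first two equations force $P=Q=0$. If $s=-11$, they again force $P=Q=0$, and hence $T=0$. This proves (C2). A generic parameter with $G$ positive definite now gives a good design.

*Case 3: the planar triangle.* Start from an equilateral triangle centered at the origin, with $\mu_{i,i+1}=1$ and $\mu_{i,i-1}=-1$, indices modulo three. This is a design for a rotation about the origin. The matrix $RB$ is skew-symmetric, with zero row sums and nonzero off-diagonal entries. Hence $\det R_FB_F\neq0$, $y=\mathbf 1$ and $\lambda_i^\infty=3p_i$, which gives (13).

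Now add a small translation $\delta z_{02}$ to the twist and solve (3) again. Then $\mu_{01}+\mu_{10}=-\delta\ne0$, so the diagonal entry of $RB$ for $\{0,1\}$ is nonzero. Listing this edge first in $F$ gives (C1). Conditions (C3) and (13) persist. Condition (C2) holds because $R$ is injective on $X$, and (C4) follows by varying $\mu$.

*Case 4: the other spatial graphs.* Number the vertices so that the edges avoiding $0$ are $\{13\}$, $\{13,23\}$ or $\{12,13,23\}$. On $\{0,1,2\}$ take the design of Case 1 or Case 3. Place it in the horizontal plane $\nu^\perp$, rotating about the origin, and rescale time so that $\omega=1$. Every vertical displacement of three non-collinear points in this plane is rigid. Thus $X$, (C1), (C2) and (13) are unchanged, and $\lambda$ is horizontal. Condition (C4) holds because variations of the twist supply the vertical directions.

We attach vertex $3$ at height one and apply Lemma 4.1 with $a=1$. The vertical component of (3) gives $\rho=0$. The spanning hypothesis holds since the range of $W$ is horizontal and $z_{31}$ is not.

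If vertex $3$ has three neighbors, choose its horizontal position generically. Its parameters are then nonzero, there are no modes, $V_3\ne0$, and $\lambda_i^\infty\cdot z_{i3}\ne0$ for $i=0,1,2$.

If its neighbors are $0$ and $1$, the base is the planar star, for which $p_j=\rho_jWz_j$, $j=1,2$. Take $p_3=\nu-p_1$ and $\mu_{31}=-\mu_{30}=\rho_1$. Then $V_3=\rho_1z_1$ and (3) holds. The field $\hat x$ on the base that equals $Wz_1$ at vertex $1$ and zero elsewhere is a nonzero element of $\ker R\subset X$. Since $\dim Y=2$,
$$\lambda_1(s)\cdot Wz_1=R_0\operatorname{adj}(sI-\bar A)\hat x=R_0\bar A\hat x\ne0\qquad\text{for all }s,\tag{18}$$
by observability. By (12), the mode has $x=z_{13}\times z_1$ and $u_1=-1/\rho_1$, where $z_{13}=\nu-2\rho_1Wz_1$. The horizontal part of $w$ is therefore $3Wz_1$, and (18) gives (9). It also gives $\lambda_1\cdot z_{13}\not\equiv0$.

For this choice of $p_3$ we check the three new pairs in (C5). For $(0,3)$ and $(2,3)$ the leading coefficients are nonzero multiples of
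$$V_0\cdot z_{03}=\rho_1\|z_1\|^2\neq0,\qquad z_2\cdot z_{23}=-\rho_1\,z_2\cdot Wz_1\neq0.$$
For $(1,3)$, the horizontal part of $q_3(-s)-p_1$ tends to $-\rho_1Wz_1$ as $s\to0$, so (18) applies.

In both situations, (10) shows that $D^\epsilon$ inherits all the requirements of (C5) except possibly $\lambda_3\not\equiv0$. That one follows from (6) on the edge $\{1,3\}$.

It remains to prove (C3). General position and $WV_i\ne0$ persist, so we only need $h\neq0$ for $D^\epsilon$. Let $t_i$ be the coordinate of $p_i$ along the axis of $D^\epsilon$. The axial component of (3) gives
$$h=\sum_{k\le2}\mu_{ik}(t_k-t_i)+\mu_{i3}(t_3-t_i),\qquad i=0,1,2,$$
where $\mu_{13}=\epsilon$ and $\mu_{03}=\mu_{23}=0$. At $\epsilon=0$, the $3\times3$ Laplacian in the sum has rank two and a left null vector $\pi$ with $\pi_1\ne0$. This vector is $(1,3,-3)$ in Case 1 and close to $(1,1,1)$ in Case 3. It varies continuously with $\epsilon$, and
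$$h\sum_i\pi_i=\epsilon\,\pi_1(t_3-t_1)\ne0.\qquad∎$$

### D. The remaining agents

**Lemma 4.3.** Suppose that a graph with at least $m+1$ vertices has a good design. Then so does every graph obtained from it by adding a last vertex $j$ with $k$ neighbors, $1\le k\le m$.

*Proof.* Let $a$ and $b$ be the first and last neighbors of $j$. Put $\mu_{jb}=\rho-(k-1)\delta$ and $\mu_{ji}=\delta$ for the other neighbors. For $\rho\neq0$, equation (3) determines $p_j$. It equals $q_b(\rho)$ if $k=1$, and otherwise tends to $q_b(\rho)$ as $\delta\to0$. We choose $\rho$ outside a finite set, and then $\delta\ne0$ small.

Let $l_i\ne0$ be the leading coefficient of the polynomial $\lambda_i$. By the properties of (7), we can ensure that $D^0$ satisfies (C3) and
$$l_i\cdot z_{ij}\neq0\qquad\text{for every old vertex }i.\tag{19}$$
All hypotheses of Lemma 4.1 other than (9) then hold. There are no modes if $k=m$, which leaves three cases.

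*Case $m=2$, $k=1$.* Let $z=z_{aj}=-(\rho I+W)^{-1}V_a$. Up to scale, the only mode is $s=-\rho$, $x=Wz$, $u_a=\omega^2/\rho$. Thus
$$w=Wz+\frac{\omega^2}{\rho}z=-\frac{W(-\rho I+W)^2V_a}{\rho(\rho^2+\omega^2)}.\tag{20}$$
By (C5), (9) holds for all but finitely many $\rho$. We also require $\rho^2\ne\omega^2$.

*Case $m=3$, $k=2$.* As $\delta\to0$ we have $\nu\cdot z_{jb}\to h/\rho$. By (12),
$$\delta\,\lambda_a(-\rho)\cdot w\ \to\ \frac{\omega h}{\rho}\,\lambda_a(-\rho)\cdot\big(q_b(\rho)-p_a\big).$$
By (C5), the limit is nonzero for all but finitely many $\rho$.

*Case $m=3$, $k=1$.* Put $V=V_a$, $z=z_{aj}=-(\rho I+W)^{-1}V$ and $\sigma=s+\rho$. Equation (8) says that $x\cdot z=0$ and $(\sigma I+W)x=-\rho u_az$. So $-\sigma$ is an eigenvalue of the compression of $W$ to $z^\perp$, and
$$\sigma^2=-\omega^2(\nu\cdot z)^2/\|z\|^2.$$
Here $\nu\cdot z=-h/\rho$ and $\|z\|^2=h^2/\rho^2+(\|V\|^2-h^2)/(\rho^2+\omega^2)$. Therefore $(s,\rho)$ is a zero of
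$$P(s,\rho)=(s+\rho)^2\big(\|V\|^2\rho^2+h^2\omega^2\big)+h^2\omega^2(\rho^2+\omega^2).$$
Since $\|V\|^2>h^2>0$, the quadratics $\|V\|^2\rho^2+h^2\omega^2$ and $\rho^2+\omega^2$ have four distinct roots in total. Eisenstein's criterion in the variable $\sigma$ shows that $P$ is irreducible over $\mathbb C$. In the variables $(s,\rho)$ it has degree four in $\rho$.

Let $\kappa=x\cdot Wz$. The number $\sigma$ is not real, so $x$ and its conjugate span the complexification of $z^\perp$. As $Wz$ is a nonzero real vector in $z^\perp$, we get $\kappa\ne0$. From (8) and $W^3=-\omega^2W$ we obtain $x\cdot W^2z=\sigma\kappa$ and $x\cdot W^3z=-\omega^2\kappa$. Since $V=-(\rho I+W)z$,
$$\big(x\cdot V,\ x\cdot WV,\ x\cdot W^2V\big)=-\kappa\,\big(1,\ s+2\rho,\ \rho^2+s\rho-\omega^2\big).$$
Because $V$ is cyclic, we can write
$$(sI-W)\lambda_a(s)=\theta_0(s)V+\theta_1(s)WV+\theta_2(s)W^2V,$$
with polynomials $\theta_l$ that are not all zero. Equation (8) gives $w=-\rho^{-1}(sI+W)x$. Hence
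$$\lambda_a(s)\cdot w=\frac\kappa\rho\,Q(s,\rho),\qquad Q=\theta_0+(s+2\rho)\theta_1+(\rho^2+s\rho-\omega^2)\theta_2.$$
The polynomial $Q$ is nonzero and has degree at most two in $\rho$, so $P$ does not divide it. Thus $P$ and $Q$ have finitely many common zeros, and (9) holds for all but finitely many $\rho$.

*Verification of (C5).* Lemma 4.1 and continuity now give (C1)–(C4) for $D^\epsilon$. The old requirements in (C5) persist by (10). For $m=3$, the new pairs $(i,j)$ are covered by (10) and (19). Equations (6), (10) and (19) also give $\lambda_j^\epsilon\not\equiv0$. This completes the case $m=3$.

Let $m=2$, and note that $W(sI+W)^2=(s^2-\omega^2)W-2\omega^2sI$. If $k=2$, then $\mu_{bj}=0$, so (6) gives $\lambda^\epsilon_j\cdot z_{bj}\equiv0$. Thus $\lambda^\epsilon_j$ has a constant direction. The vectors $W(sI+W)^2V_j$ span the plane as $s$ varies, so (C5) holds at $j$.

If $k=1$, evaluate all quantities at $D^\epsilon$, with $\rho=\mu_{ja}$ and $w=Wz+\omega^2z/\rho$. Equation (6) gives $\rho\,\lambda_j^\epsilon\cdot z=\epsilon\lambda_a^\epsilon\cdot z$. Applying (5) to the field that equals $Wz$ at $j$ and zero elsewhere then gives $(s+\rho)\lambda^\epsilon_j\cdot Wz=\epsilon\lambda^\epsilon_a\cdot w$. Consequently,
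$$\frac{s+\rho}{\epsilon}\,\lambda^\epsilon_j\cdot W(sI+W)^2z=\lambda^\epsilon_a\cdot\Big((s^2-\omega^2)w-\frac{2\omega^2s(s+\rho)}{\rho}z\Big).$$
By (10), the right side tends to $\phi(s)$ times a polynomial whose value at $s=-\rho$ is $(\rho^2-\omega^2)\lambda_a(-\rho)\cdot w\ne0$. So it is not identically zero for small $\epsilon$. Since $V_j=-\rho z$, this is (C5) at $j$. ∎

**Proposition 4.4.** Let $\mathbb H$ be as in Lemma 2.1 and let $\xi$ be a turning twist. For generic $p$ there are motion parameters such that $(p,\xi,\mu)$ is a design on $\mathbb H$, in general position, satisfying (C1) and (C2).

*Proof.* Lemmas 4.2 and 4.3 give one good design on $\mathbb H$. Its twist is turning by (C3). Similarities and rescalings of time preserve (3), (C1), (C2) and general position, so we may assume that this twist is $\xi$.

Select $m$ neighbors of each agent and freeze its other motion parameters. For $p$ in general position, (3) determines the selected parameters as rational functions of $p$. Identify $X$ with a fixed complement of the space $\mathcal T$ of the good design; it remains a complement for generic $p$. Then $A,B,R$ are rational in $p$. Conditions (C1) and (C2) hold at one value of $p$, and hence generically. ∎

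## V. Stability analysis

We use the following form of the Fisher–Fuller theorem [17]: *if all leading principal minors of a real square matrix $M$ are nonzero, there is a real diagonal matrix $\Delta$ such that $\Delta M$ is Hurwitz.*

**Proposition 5.1.** Consider a design satisfying (C1) and (C2) in which the vectors $z_{ij}$, $j\in\mathcal N_i$, span $\mathbb R^m$ for every $i$. For every $\alpha>0$ there are real gains $c_{ij}$ such that all eigenvalues of $A+KR$ on $X$ have real part less than $-\alpha$.

*Proof.* Choose a diagonal $\Delta$ such that $\Delta R_FB_F$ is Hurwitz. By observability, choose $\ell\in Y$ such that all eigenvalues of $\bar A+\ell R_0$ on $Y$ have real part less than $-\alpha$. By the spanning hypothesis, a representative of $\ell$ can be written as $\ell_i=\sum_j\eta_{ij}z_{ij}$. For $\epsilon>0$ define
$$
c_{ij}=\begin{cases}\epsilon^{-1}(\mu_{ij}+\epsilon\eta_{ij}),&\{i,j\}=e_0,\\[2pt]
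\epsilon^{-2}\Delta_e\,(\mu_{ij}+\epsilon\eta_{ij}),&\{i,j\}=e\in F.\end{cases}\tag{21}
$$

Let $B^\epsilon$ be formed like $B$ from the parameters $\mu+\epsilon\eta$. By (4), $B^\epsilon\mathbf 1=\epsilon\ell$ in $X$. The column of $B^\epsilon$ belonging to $e_0$ is therefore $\epsilon\ell-B_F^\epsilon\mathbf 1$, and
$$J=A+\ell R_0+\epsilon^{-2}B^\epsilon_FC^\epsilon,\qquad C^\epsilon=\Delta R_F-\epsilon\mathbf 1R_0.\tag{22}$$
Use the columns of $B_F^\epsilon$ and a continuous basis of $\ker C^\epsilon$ as a basis of $X$. In this basis, as $\epsilon\to0$,
$$J=\begin{bmatrix}\epsilon^{-2}\big(\Delta R_FB_F+o(1)\big)&O(1)\\O(1)&\bar A+\ell R_0+o(1)\end{bmatrix}.$$
Since $\epsilon^2J\to\operatorname{diag}(\Delta R_FB_F,0)$, the real parts of $|F|$ eigenvalues tend to $-\infty$. Moreover,
$$\epsilon^{2|F|}\det(sI-J)\to\det(-\Delta R_FB_F)\,\det(sI-\bar A-\ell R_0)$$
locally uniformly in $s$. The other $\dim Y$ eigenvalues therefore converge to those of $\bar A+\ell R_0$. Any sufficiently small $\epsilon$ works. ∎

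The term $\ell R_0$ in (22) is what we would obtain if the error of the edge $e_0$ were transmitted to every agent. It arises here without communication, because (4) cancels the leading part of the common response of the edges.

**Theorem 5.2.** Let $m\in\{2,3\}$, let $\xi$ be a turning twist in $\mathbb R^m$, and let $\mathbb G$ be a graph.

1. Suppose that $\mathbb G$ is connected and has minimum degree at least $m$. For generic $p^*$ and every $\alpha>0$, there are real constants $\mu_{ij}$ and $c_{ij}$ for which (2) makes the maneuver $(p^*,\xi)$ locally exponentially stable with rate $\alpha$.
2. Otherwise, for generic $p^*$, no pairwise law (1) has $e^{t\xi}p^*$ as a solution and makes all nearby solutions converge to the shape of $p^*$.

*Proof.* For the first part, take $\mathbb H$ from Lemma 2.1 and set $\mu_{ij}=c_{ij}=0$ on the edges outside $\mathbb H$. Proposition 4.4 supplies the motion parameters. General position and the degree bound give the spanning hypothesis of Proposition 5.1, which supplies the gains. Lemma 3.1 completes the argument.

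For the second part, suppose first that agent $i$ has fewer than $m$ neighbors. For generic $p^*$, its required velocity $\xi(p_i^*)$ lies outside the span of its relative positions. Thus $p^*(t)=e^{t\xi}p^*$ is not a solution.

Now suppose that the minimum degree is at least $m$ but $\mathbb G$ is disconnected. Let $p^*$ be in general position, and suppose that $p^*(t)$ is a solution. Adding a small constant vector $b\ne0$ to the trajectories of one component gives another solution. For $i$ in that component and $k,l$ outside it, the quantity $\|p_i-p_k\|^2-\|p_i-p_l\|^2$ differs from its target value by $2b\cdot(p_l^*(t)-p_k^*(t))$. The agents outside the component affinely span $\mathbb R^m$ and move rigidly. The largest of these differences in absolute value therefore stays bounded away from zero, and the shape does not converge. ∎

## VI. Applications and limits

### A. The number of links

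**Corollary 6.1.** Fix a turning twist and $n\ge m+1$. The least number of links with which pairwise laws can locally exponentially stabilize generic $n$-agent shapes in that motion is $\lceil mn/2\rceil$. Every ring in the plane and every connected cubic graph in space attains it.

*Proof.* Minimum degree $m$ requires $\lceil mn/2\rceil$ edges. A ring attains this number for $m=2$. For $m=3$, add the chords $\{i,i+\lfloor n/2\rfloor\}$, $0\le i<\lceil n/2\rceil$, to a ring on $0,\dots,n-1$. Now apply Theorem 5.2. ∎

A planar ring leaves $n-3$ degrees of freedom of the shape undetermined by its edge lengths. The controller stabilizes all of them, and the prescribed rotation may be arbitrarily slow.

**Remark 6.2.** On an $m$-regular graph the design is direct. One solves (3) at each agent, tests (C1) and (C2), solves one single-output pole placement problem, and applies (21). The construction of Section IV is needed only to prove that the test succeeds generically.

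### B. Motions that are not turning

The hypothesis on the twist cannot simply be dropped.

**Proposition 6.3.** In each of the following cases the graph is connected and has minimum degree $m$. Nevertheless, for $p^*$ in general position, no pairwise law makes the maneuver locally exponentially stable.

1. The twist is zero, and $\mathbb G$ is connected and $m$-regular with $n>m+1$.
2. The twist is a translation $v\ne0$ in $\mathbb R^3$, and $\mathbb G$ consists of four copies of $K_4$ sharing one vertex.

*Proof.* By Lemma 3.1 it suffices to show that $J$ is singular. In the first case (3) forces $\mu=0$, so $J=KR$. Its rank is at most $mn/2$, which is less than $\dim X=mn-m(m+1)/2$.

In the second case let $0$ be the shared vertex, and let $b_k$ be the sum of $\mu_{0j}z_{0j}$ over the $k$th copy. The four vectors $v\times b_k$ lie in a plane. Hence there are numbers $\theta_k$, not all equal, with $\sum_k\theta_k\,v\times b_k=0$. Set $x_i=\theta_k\,v\times z_{0i}$ on the $k$th copy. This field is not rigid, and $Rx=0$. Moreover, $(Ax)_i=\theta_k\,v\times v=0$ for $i\ne0$, and $(Ax)_0=0$ by the choice of the $\theta_k$. Thus $Jx=0$. ∎

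We have not determined whether Theorem 5.2 extends to pure translations in the plane or to rotations in space with zero axial speed.

## VII. Conclusions

For generic shapes performing a planar rotation or a spatial screw motion with nonzero angular and axial speeds, we have characterized the graphs on which pairwise formation-motion control can be locally exponentially stable. Connectivity and $m$ neighbors per agent are necessary and sufficient, and any convergence rate can be obtained. The motion parameters both generate the maneuver and make the unregulated deformations observable.

The result is local. We give no bounds on the gains or on the region of attraction, and the gains (21) may be too large for direct use on robots. Quantifying their growth with the number of agents, and finding the graph conditions for the remaining twists, are open problems.

## References

[1] H. Garcia de Marina, B. Jayawardhana, and M. Cao, "Distributed rotational and translational maneuvering of rigid formations and their applications," *IEEE Trans. Robotics*, vol. 32, no. 3, 2016. arXiv:1604.07849.

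[2] B. D. O. Anderson, C. Yu, B. Fidan, and J. M. Hendrickx, "Rigid graph control architectures for autonomous formations," *IEEE Control Systems Magazine*, vol. 28, 2008.

[3] L. Krick, M. E. Broucke, and B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *Int. J. Control*, vol. 82, 2009.

[4] S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun, and B. D. O. Anderson, "Undirected rigid formations are problematic," *IEEE Trans. Automatic Control*, vol. 61, 2016.

[5] Z. Sun, S. Mou, B. D. O. Anderson, and A. S. Morse, "Rigid motions of 3-D undirected formations with mismatch between desired distances," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[6] H. García de Marina, "A geometric theory of inconsistent measurements in distributed formation control," arXiv:2612.32482, 2026.

[7] H. Garcia de Marina, Z. Sun, M. Cao, and B. D. O. Anderson, "Controlling a triangular flexible formation of autonomous agents," *IFAC-PapersOnLine*, vol. 50, 2017.

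[8] H. Garcia de Marina, B. Jayawardhana, and M. Cao, "Distributed algorithm for controlling scale-free polygonal formations," *IFAC-PapersOnLine*, vol. 50, 2017.

[9] H. Garcia de Marina, Z. Sun, and S. Mou, "On the stability and applications of distance-based flexible formations," arXiv:1808.04594, 2018.

[10] L. Theran, D. Zelazo, S. Dewar, and B. Schulze, "Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing," arXiv:2609.13423, 2026.

[11] D. Zelazo, S. Tanigawa, and B. Schulze, "Forced symmetric formation control," arXiv:2403.02836, 2024.

[12] G. Jing, G. Zhang, H. W. J. Lee, and L. Wang, "Weak rigidity theory and its application to formation stabilization," *SIAM J. Control and Optimization*, vol. 56, 2018.

[13] Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han, "Necessary and sufficient graphical conditions for affine formation control," *IEEE Trans. Automatic Control*, vol. 61, 2016.

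[14] X. Wang, "Pole placement by static output feedback," *J. Mathematical Systems, Estimation, and Control*, vol. 2, 1992.

[15] J. Rosenthal, J. M. Schumacher, and J. C. Willems, "Generic eigenvalue assignment by memoryless real output feedback," *Systems & Control Letters*, vol. 26, 1995.

[16] J. Leventides and N. Karcanias, "Global asymptotic linearisation of the pole placement map: a closed-form solution for the constant output feedback problem," *Automatica*, vol. 31, 1995.

[17] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philosophical Society*, vol. 54, 1958.

[18] C. Yu, B. D. O. Anderson, S. Dasgupta, and B. Fidan, "Control of minimally persistent formations in the plane," *SIAM J. Control and Optimization*, vol. 48, 2009.
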